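# Agnostic Learning of Linear Dynamical Systems: A Teleportation Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to fit a linear dynamical system with $r$ states to data which need not come from such a system. Existing guarantees for gradient descent (GD) on the system matrices assume a well-specified model and degrade with its memory. Even for an explicit target, the setting of $H_2$-optimal model reduction, we know of no efficient method whose approximation ratio depends only on $r$. We close both gaps. Using level set teleportation, we show that every linear recurrent network shares its level set with a network, one unit wider, whose gradient dominates the gap to every stable system of order $r$. For white inputs, each teleportation and gradient step contracts this gap by $1-1/(\pi^2r)$, whatever the order or memory of the target. We complement this with a semidefinite relaxation which reduces any stable system to order $r$ with squared error within a factor $r+1$ of optimal. Together, the two steps give a $(1+\epsilon)$-approximation with $O(r\log(2/\epsilon))$ states.

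## 1 INTRODUCTION

We consider fitting a linear recurrent network,
$$x_t=Ax_{t-1}+Bu_t,\qquad \hat y_t=Cx_t, \tag{1}$$
to a stationary input-output process $(u_t,y_t)$. The squared prediction error is convex in the impulse response $(CA^jB)_{j\ge0}$, but not in the weights. Hardt et al. (2018) prove that GD still succeeds when the data come from a system whose characteristic polynomial satisfies a condition they call acquiescence. Extra states relax this condition, but their number and the rate depend on the location of the poles. Li et al. (2021) show that targets with long memory cause long plateaus in training.

These results leave a basic question open. *Can a gradient method compete with the best system of order $r$, on an arbitrary target, with a width and step count which depend only on $r$ and the accuracy?*

The question has an offline version. Given a system of order $n$, $H_2$-optimal model reduction asks for the closest system of order $r$. Standard methods seek stationary points (Gugercin et al., 2008), and exact algebraic methods take exponential time (Hanzon et al., 2007). *Is there an efficient algorithm whose approximation ratio depends only on $r$?*

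We answer both questions positively. Our starting point is level set teleportation (Mishkin et al., 2025), which maximizes the gradient norm over points of equal loss before taking a gradient step. The level sets of (1) are very large, since a unit with zero read-out can have any dynamics. We search over such a unit while keeping the state whitened. Whitening forces the new unit to read only what the existing units have forgotten. Seen through this signal, a competitor of order $r$ still has order at most $r$, no matter how wide the network has grown. As a result, the rate does not decay over time. Our contributions are as follows.

- For any smooth, strongly convex loss of the impulse response with condition number $\kappa$, GD with teleportation closes the gap to every order-$r$ system at rate $1-1/(\pi^2\kappa r)$. This holds for all $r$ at once and in any input and output dimension. Least squares with white inputs has $\kappa=1$.

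- We give a semidefinite relaxation of $H_2$-optimal reduction and round it to order $k\ge r$ with ratio $(k+1)/(k+1-r)$. Alternating it with teleportation keeps the width bounded and yields a proper agnostic learner.

- For an explicit target of order $n$, teleportation can be approximated by scanning $O(n^3)$ poles, independently of the memory. For a target accessed through noisy gradients, the scan is linear in the memory and the rate is still free of it.

### 1.1 Additional Related Work

**Teleportation**: Zhao et al. (2022) maximize the gradient norm over group symmetries, and Mishkin et al. (2025) analyze the full level set for convex objectives. Evci et al. (2022) use the same criterion to initialize new neurons. In control, Umenberger et al. (2022) rescale the state of a filter between gradient steps, and Zheng et al. (2022) re-draw the poles of inactive states to escape saddles. These two works, like the landscape analysis of Zheng and Tang (2026), assume the model has the full order of the system.

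**Learning Dynamical Systems**: Moment methods recover well-specified, well-conditioned systems (Bakshi et al., 2023). Spectral filtering is agnostic but improper, and needs either restrictions on the spectrum or resources which grow with the horizon (Hazan et al., 2017, 2018). See Ran-Milo et al. (2026) and Sattar et al. (2026) for recent improper predictors. Shah et al. (2012) regularize with single-pole atoms and obtain bounds which depend on the stability radius.

**Greedy Rational Approximation**: For white-input least squares, our iteration with teleportation at every step is the adaptive Fourier decomposition of Qian and Wang (2011), extended to matrices by Alpay et al. (2017). The rates we know for that method are sub-linear; the linear, agnostic rate is our contribution. Our argument follows the pattern of greedy sparse selection (Shalev-Shwartz et al., 2010), but needs no incoherence between atoms. The scalar case of Lemma 2.4 is, up to its constant, a Bernstein inequality of Pekarskii (1984). Our proof of the matrix case uses weighted Hankel matrices in the manner of Peller (2003).

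**Model Reduction**: Optimal approximation in the Hankel norm is classical (Adamjan et al., 1971; Kung and Lin, 1981; Glover, 1984), as is its weighted form (Latham and Anderson, 1985). Baratchart and Seyfert (2002) and Baratchart et al. (2016) relate $H_2$ errors to Hankel operators and derive lower bounds. Rank-constrained matrix inequalities for reduction are also well known (Skelton et al., 1998), and Megretski (2006) gives a relaxation with a guarantee in the $H_\infty$ norm. Our ratio has the same form as the one for column subset selection (Guruswami and Sinop, 2012).

## 2 TELEPORTATION FOR LINEAR RECURRENT NETWORKS

Let $\mathcal H$ be the space of series $g(z)=\sum_{j\ge0}g_jz^j$ with $g_j\in\mathbb C^{p\times m}$ and $\|g\|^2=\sum_j\|g_j\|_F^2<\infty$. Its inner product is $\langle f,g\rangle=\sum_j\operatorname{tr}(f_jg_j^*)$, and gradients are taken with respect to real parts of inner products. We work over $\mathbb C$ and return to real systems in Remark 2.10.

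A network $w=(A,B,C)$ has *width* $q$ if $A$ is $q\times q$. All networks are *stable*, meaning $A$ has spectral radius below one, but we assume no margin. The transfer function of $w$ is $g_w(z)=C(I-zA)^{-1}B$. We write $\mathcal R_r$ for the set of systems of *order* at most $r$, that is, the transfer functions of networks of width at most $r$. The empty network has $g_w=0$. Throughout, $r\ge1$.

We minimize $F(w)=\ell(g_w)$, where $\ell:\mathcal H\to\mathbb R$ is convex and has an $L$-Lipschitz gradient. If $\ell$ is also $\mu$-strongly convex, we set $\kappa=L/\mu$. The main example is
$$\ell(g)=\tfrac12\,\mathbb E\Big\|y_t-\sum_{j\ge0}g_ju_{t-j}\Big\|^2,$$
where $(u_t,y_t)$ is jointly stationary with finite variance and the spectral density of $u$ lies between $\mu I$ and $LI$. The outputs may be noisy and non-linear in the inputs. For white inputs, $\ell(g)=\frac12\|g-f\|^2$ up to a constant, where $f_j=\mathbb E[y_tu_{t-j}^*]$.

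No amount of width removes bad local minima from this problem.

**Proposition 2.1.** *Let $m=p=1$ and $\ell(g)=\frac12\|g-f\|^2$. For every $q\ge1$ and $\eta>0$, there is a target $f$ with $\operatorname{dist}(f,\mathcal R_1)\le\eta$ and a local minimizer $w$ of $F$ over networks of width $q$ with $\|g_w-f\|^2\ge1/2$.*

A change of state basis maps local minimizers to local minimizers, so teleporting over this symmetry cannot help. We use a larger part of the level set.

Call $w$ *whitened* if $AA^*+BB^*=I$. This says that the state has identity covariance under white inputs. Any network can be whitened without changing $g_w$: restrict it to its reachable subspace and change basis so that $\sum_jA^jBB^*A^{*j}=I$. For whitened $w$, let $\mathcal L(w)$ be the set of all whitened networks of the form
$$\left(\begin{bmatrix}A&0\\ a&\alpha\end{bmatrix},\ \begin{bmatrix}B\\ b\end{bmatrix},\ \begin{bmatrix}C&0\end{bmatrix}\right),\qquad |\alpha|<1.$$
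Every member has loss $F(w)$. The teleportation problem is
$$w^+\in\arg\max\big\{\|\nabla_CF(w')\|_F: w'\in\mathcal L(w)\big\}. \tag{2}$$
Without whitening, rescaling the new unit could make the gradient arbitrarily large, as Mishkin et al. (2025) observe for homogeneous networks.

Problem (2) reduces to a search over the unit disc. Complete the orthonormal rows of $[A\ B]$ to a unitary matrix $U$, and define
$$U=\begin{bmatrix}A&B\\E&D\end{bmatrix},\qquad X(z)=(I-zA)^{-1}B,\qquad \Theta(z)=D+zEX(z).$$
Here $X$ maps the input to the state, and $\Theta$ maps it to the signal $\tilde u_t=Ex_{t-1}+Du_t$ which the state discards. Let $\Psi=P_+(\nabla\ell(g_w)\Theta^*)\in\mathcal H$, where the product is formed on the unit circle and $P_+$ deletes negative Fourier coefficients. Finally, set
$$S(\lambda)=\sqrt{1-|\lambda|^2}\,\|\Psi(\lambda)\|_{\rm op},\qquad M=\sup_{|\lambda|<1}S(\lambda).$$

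**Lemma 2.2.** *The members of $\mathcal L(w)$ are obtained by adding a unit*
$$x'_t=\bar\lambda x'_{t-1}+\sqrt{1-|\lambda|^2}\,v^*\tilde u_t,\qquad|\lambda|<1,\ \|v\|=1.$$
*The gradient for its read-out is $\sqrt{1-|\lambda|^2}\,\Psi(\lambda)v$. The maximum in (2) is attained and $\|\nabla_CF(w^+)\|_F^2=\|\nabla_CF(w)\|_F^2+M^2$.*

> **Algorithm 1: GD with Teleportation**
>
> **Inputs**: network $w_0$; schedule $\mathcal T\subseteq\{0,\dots,K-1\}$.
>
> For $k=0,\dots,K-1$:
> - If $k\in\mathcal T$, whiten $w_k$, solve (2) for $w_k^+=(A^+,B^+,C^+)$, and set $w_{k+1}=\big(A^+,B^+,C^+-\frac1L\nabla_CF(w_k^+)\big)$.
> - Otherwise, take any step with $F(w_{k+1})\le F(w_k)$, such as backtracking GD on all weights.

Each teleportation adds one unit. For white-input least squares, the Hessian in $C$ at $w_k^+$ is the identity, so the step after teleporting is a Newton step on the read-out.

### 2.1 Convergence for Convex Losses

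Our analysis rests on two lemmas. The first shows that removing the current features from a competitor does not raise its order.

**Lemma 2.3.** *Let $w$ be whitened and $h=C_h(I-zA_h)^{-1}B_h\in\mathcal R_r$. There are matrices $Z$ and $\tilde B$ such that*
$$h=C_hZX+\tilde h\,\Theta,\qquad \tilde h=C_h(I-zA_h)^{-1}\tilde B\in\mathcal R_r,$$
*and $\|h-g_w\|^2=\|C_hZ-C\|_F^2+\|\tilde h\|^2$.*

The second shows that any function which correlates with a system of order $r$ also correlates with a single unit. It allows repeated poles and poles arbitrarily close to the circle.

**Lemma 2.4.** *For every $\Psi\in\mathcal H$ and $h\in\mathcal R_r$,*
$$|\langle\Psi,h\rangle|\le\pi\sqrt r\,\|h\|\,\sup_{|\lambda|<1}\sqrt{1-|\lambda|^2}\,\|\Psi(\lambda)\|_{\rm op}.$$

Together, they show that the teleported gradient controls the direction to every competitor. The current width does not appear in the bound.

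**Proposition 2.5.** *For every whitened $w$ and every $h\in\mathcal R_r$,*
$$\operatorname{Re}\langle\nabla\ell(g_w),g_w-h\rangle\le\big(\|\nabla_CF(w)\|_F^2+\pi^2rM^2\big)^{1/2}\|g_w-h\|\le\pi\sqrt r\,\|\nabla_CF(w^+)\|_F\,\|g_w-h\|.$$
*The final factor $\pi\sqrt r$ cannot be replaced by a number smaller than $\sqrt r$.*

**Theorem 2.6.** *Run Algorithm 1 with $N=|\mathcal T|\ge1$ teleportations. For any $r$ and any $h\in\mathcal R_r$, let $\delta_k=F(w_k)-\ell(h)$ and $R=\max_k\|g_{w_k}-h\|$. Then*
$$\delta_K\le\frac{2\pi^2rLR^2}{N}.$$
*If $\ell$ is $\mu$-strongly convex, then*
$$\delta_K\le\Big(1-\frac1{\pi^2\kappa r}\Big)^N\delta_0. \tag{3}$$

The algorithm does not use $r$, so the analysis may choose it freely. This gives fast rates on targets of infinite order with power-law memory.

**Corollary 2.7.** *Let $f_j=(j+1)^{-s}$ with $s>1/2$ and $\ell(g)=\frac12\|g-f\|^2$. Starting from the empty network, Algorithm 1 reaches loss $\delta$ after $O_s(\log^3(1/\delta))$ teleportations.*

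In comparison, a finite impulse response model needs order $\delta^{-1/(2s-1)}$ taps to reach the same loss.

### 2.2 Convergence at Bounded Width

The width in Theorem 2.6 grows with the accuracy, and the output does not lie in $\mathcal R_r$. We fix both issues with a compression step, which also answers the offline question.

Let $g$ have a minimal realization $(A,B,C)$ of width $n$, in a basis where $A^*A+C^*C=I$. Consider the semidefinite program (SDP)
$$\min_{P=P^*}\ \operatorname{tr}(B^*PB)\quad\text{s.t.}\quad A^*PA\preceq P\preceq I,\quad\operatorname{tr}P\ge n-r. \tag{4}$$
The form $x^*Px$ stands for the part of the output energy of state $x$ which a reduced model cannot reproduce. The trace constraint relaxes $\operatorname{rank}(I-P)\le r$. Feasible points are positive semidefinite and $I$ is feasible, so mixing with $I$ makes any solution positive definite at arbitrarily small cost.

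> **Algorithm 2: Compression**
>
> **Inputs**: system $g$; orders $r\le k$; tolerance $\delta>0$. If $n\le k$, return $g$.
> 1. Find a feasible $P\succ0$ for (4) with objective within $\delta$ of optimal.
> 2. Set $B_P=(P^{-1}-AP^{-1}A^*)^{1/2}$.
> 3. Compute an optimal Hankel-norm approximation $(\hat A,\hat B,\hat C)$ of $(A,B_P,C)$ of order at most $k$.
> 4. Return $\hat g=\hat C(I-z\hat A)^{-1}B'$, where $B'$ minimizes $\|g-\hat g\|$.

Steps 2–4 use only Lyapunov-type equations and matrix factorizations. As usual, we treat these and semidefinite programming as polynomial-time primitives.

**Theorem 2.8.** *The optimal value of (4) is at most $\operatorname{dist}(g,\mathcal R_r)^2$. Algorithm 2 returns $\hat g\in\mathcal R_k$ with*
$$\|g-\hat g\|^2\le\frac{k+1}{k+1-r}\big(\operatorname{dist}(g,\mathcal R_r)^2+\delta\big).$$
*The same holds with all systems real.*

Choosing $k=r$ gives an $(r+1)$-approximation for $H_2$-optimal model reduction, while $k=2r-1$ gives ratio two.

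We now alternate growth and compression, as is common in sparse recovery (Needell and Tropp, 2009). Compression acts on the learner's own network and needs no information about the loss. Suppose $\ell$ is strongly convex with minimizer $f\in\mathcal H$. Write $\mathcal E(g)=\ell(g)-\ell(f)$ and $\mathcal E_r=\inf_{h\in\mathcal R_r}\mathcal E(h)$. Given $\epsilon\in(0,1]$ and $0<\delta\le\mathcal E(0)$, set
$$N_1=\lceil\pi^2\kappa r\log(25\kappa)\rceil,\quad N_2=\lceil\pi^2\kappa r\log(128\kappa/\epsilon)\rceil,\quad J=\Big\lceil\tfrac12\log_2\frac{750\kappa r\,\mathcal E(0)}\delta\Big\rceil .$$
Start from the empty network and run $J$ rounds, each made of $N_1$ teleportation steps and a compression to order $2r-1$. Take $N_2$ further teleportation steps to obtain $g^\circ$, and compress $g^\circ$ to order $r$ to obtain $\hat g$. Every compression uses tolerance $\delta/(375Lr(r+1))$.

**Theorem 2.9.** *This method uses $JN_1+N_2$ teleportations, and its width never exceeds $2r+\pi^2\kappa r\log(128\kappa/\epsilon)$. Its outputs satisfy $\hat g\in\mathcal R_r$ and*
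$$\mathcal E(g^\circ)\le(1+\epsilon)\,\mathcal E_r+\delta,\qquad \mathcal E(\hat g)\le15(1+\epsilon)\,\kappa r\,\mathcal E_r+\delta.$$

For example, take white inputs, $\epsilon=1$, and any stable target of order $r$. The method learns it to loss $\delta$ in $O(r\log(2r\mathcal E(0)/\delta))$ steps at width $O(r)$, and returns a system of order at most $r$. No condition on the poles is needed.

**Remark 2.10.** For real data, $\ell$ is unchanged by conjugating the coefficients of $g$. By convexity, taking their real parts does not increase the loss, and the result has a real realization of twice the width. Do this after each growth phase and compress over $\mathbb R$. Theorem 2.9 then holds for real systems, with the width bound doubled and $\hat g$ still of order at most $r$.

## 3 COMPUTING THE TELEPORTATION STEP

So far we have counted calls to an oracle for (2). By Lemma 2.2, this oracle maximizes $S$ over the disc and takes $v$ to be a top right singular vector of $\Psi(\lambda)$. We now replace it by a finite search when $\ell(g)=\frac12\|g-f\|^2$.

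The natural distance for this problem is $\varrho(\lambda,\lambda')=|\lambda-\lambda'|/|1-\bar\lambda'\lambda|$. It is preserved by the maps $\phi_\alpha(\zeta)=(\zeta+\alpha)/(1+\bar\alpha\zeta)$ for $|\alpha|<1$. Let $\theta_i=(7/8)^i$. For $\tau\ge1$, the grid $\mathcal G_\tau$ places $\lceil8\pi/\theta_i\rceil$ equally spaced points on the circle of radius $1-\theta_i$, for each $i\ge0$ with $\theta_i\ge1/(2\tau)$.

**Lemma 3.1.** *The grid $\mathcal G_\tau$ has $O(\tau)$ points, and every $\lambda$ with $1-|\lambda|^2\ge1/\tau$ is within $\varrho$-distance $1/4$ of it. For any $\Psi\in\mathcal H$, if $\lambda_0$ maximizes $S$ and $\varrho(\lambda,\lambda_0)\le1/4$, then $S(\lambda)^2\ge\frac25M^2$.*

### 3.1 Explicit Targets

When the target has finite order, the maximizer lies near one of its poles in the distance $\varrho$.

**Proposition 3.2.** *Let $f$ have a realization of width $n$ whose state matrix has eigenvalues $\bar\alpha_1,\dots,\bar\alpha_n$. The set $\mathcal G=\bigcup_i\phi_{\alpha_i}(\mathcal G_{\pi^2n^2})$ has $O(n^3)$ points, and $\max_{\mathcal G}S^2\ge\frac25M^2$ at every whitened network.*

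Theorem 2.8 alone needs about $r/\epsilon$ states for ratio $1+\epsilon$. Teleportation improves the dependence on $\epsilon$ exponentially.

**Corollary 3.3.** *Given a realization of $f$ of width $n$, $\epsilon\in(0,1)$, and $\delta>0$, one call to Algorithm 2 and $\lceil25r\log(1/\epsilon)\rceil$ teleportation steps over $\mathcal G$ give a system $g$ of order at most $2r+25r\log(1/\epsilon)$ with*
$$\|f-g\|^2\le(1+\epsilon)\operatorname{dist}(f,\mathcal R_r)^2+\delta.$$

### 3.2 Noisy Gradients

When $f$ is unknown, $-\sqrt{1-|\lambda|^2}\,\Psi(\lambda)$ is the cross-covariance between $y_t$ and a filtered copy of $\tilde u$ with identity covariance. It can therefore be estimated from data, and the method tolerates the resulting errors.

**Proposition 3.4.** *Suppose $\sum_{j\ge\tau}\|f_j\|_F^2\le\xi^2$ for an integer $\tau\ge1$. At every iteration, teleport by maximizing over $\mathcal G_\tau$ using estimates of $\sqrt{1-|\lambda|^2}\,\Psi(\lambda)$ with operator-norm error at most $\xi$. Then step using a read-out gradient with Frobenius error at most $\xi$. For every $h\in\mathcal R_r$,*
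$$\delta_K\le\Big(1-\frac1{5\pi^2r}\Big)^K\delta_0+36\pi^2r\xi^2.$$

The memory $\tau$ affects only the number of candidate poles, which can be evaluated in parallel.

## 4 CONCLUSION

Teleporting over a single inactive unit gives linear recurrent networks a gradient dominance property against all systems of a given order. It leads to a linear, agnostic rate which is independent of memory. Combined with a new rounding scheme, it gives bounded-width and proper learners, as well as approximation algorithms for $H_2$-optimal model reduction.

Our rates count population gradient steps with teleportation. They do not apply to plain GD, and we have not derived sample complexities. For an unknown target, our solver for the teleportation problem still has cost linear in the memory. We also do not know whether the ratio $r+1$ at order exactly $r$ can be improved.

## A TELEPORTATION FOR LINEAR RECURRENT NETWORKS: PROOFS

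For $|\lambda|<1$, let $k_\lambda(z)=\sqrt{1-|\lambda|^2}/(1-\bar\lambda z)$, which has unit norm. Comparing coefficients shows that for $\Psi\in\mathcal H$ and vectors $c,v$,
$$\langle\Psi,\,c\,k_\lambda v^*\rangle=\sqrt{1-|\lambda|^2}\;c^*\Psi(\lambda)v. \tag{5}$$
In particular, $\sqrt{1-|\lambda|^2}\|\Psi(\lambda)\|_{\rm op}\le\|\Psi\|$.

We also use a standard fact about scalar functions. Let $b(z)=\prod_{i=1}^n(z-\alpha_i)/(1-\bar\alpha_iz)$ with $|\alpha_i|<1$. The orthogonal complement of $b\mathcal H$ is
$$\mathcal K_b=\Big\{a(z)\big/\textstyle\prod_i(1-\bar\alpha_iz): a\text{ a polynomial},\ \deg a<n\Big\}\subseteq\mathcal R_n.$$
The projection of $k_\lambda$ onto $b\mathcal H$ is $\overline{b(\lambda)}\,b\,k_\lambda$. Thus, the components of $k_\lambda$ in $b\mathcal H$ and $\mathcal K_b$ have squared norms $|b(\lambda)|^2$ and $1-|b(\lambda)|^2$, respectively.

**Proof of Proposition 2.1.** Let $h=\eta z^{q-1}$ and $f=h+k_\lambda$, with $\lambda$ chosen below. Since $k_\lambda\in\mathcal R_1$, we have $\operatorname{dist}(f,\mathcal R_1)\le\eta$.

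Consider pairs of polynomials $\vartheta=(a,d)$ with $\deg a<q$, $\deg d\le q$ and $d(0)=1$, and let $g_\vartheta=a/d$. Let $\mathcal B$ be a closed ball of coefficients around $\vartheta_0=(h,1)$, small enough that $|d|\ge1/2$ on the closed unit disc. If $g_\vartheta=h$, then $a=hd$, and comparing degrees gives $\vartheta=\vartheta_0$. By compactness, $\|g_\vartheta-h\|^2\ge c$ on the boundary of $\mathcal B$ for some $c>0$. By (5),
$$\|g_\vartheta-f\|^2=1+\|g_\vartheta-h\|^2-2\sqrt{1-|\lambda|^2}\operatorname{Re}\,(g_\vartheta-h)(\lambda).$$
The functions $g_\vartheta-h$ are uniformly bounded on the disc. We may therefore choose $\lambda$ so that the last term has modulus below $\min\{c,1/2\}$ throughout $\mathcal B$. The expression equals one at $\vartheta_0$ and exceeds one on the boundary. It thus has an interior minimizer $\vartheta$, with value at least $1/2$.

Let $w$ be the companion realization of $\vartheta$, which is stable because $d$ has no zero in the closed disc. The map $w\mapsto(C\operatorname{adj}(I-zA)B,\ \det(I-zA))$ is continuous, so $w$ is a local minimizer of $F$. ∎

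**Lemma A.1.** *Let $w$ be whitened. Then $\Theta$ is unitary on the unit circle and $P_+(X\Theta^*)=0$. For every matrix $\Delta$ and $\varphi\in\mathcal H$,*
$$\|\Delta X+\varphi\Theta\|^2=\|\Delta\|_F^2+\|\varphi\|^2,\qquad\langle\nabla\ell(g_w),\varphi\Theta\rangle=\langle\Psi,\varphi\rangle.$$

**Proof.** The definitions give
$$\begin{bmatrix}X\\ \Theta\end{bmatrix}=U\begin{bmatrix}zX\\ I\end{bmatrix}. \tag{6}$$
For $|z|=1$, this implies $X^*X+\Theta^*\Theta=X^*X+I$. Since $\Theta$ is square, it is unitary. Multiplying (6) by $U^*$ gives $zX=A^*X+E^*\Theta$, so that
$$X\Theta^*=(zI-A^*)^{-1}E^*=\sum_{j\ge0}A^{*j}E^*z^{-j-1}.$$
Hence $P_+(X\Theta^*)=0$. By Parseval's identity, $\Delta X$ is orthogonal to $\varphi\Theta$, we have $\|\varphi\Theta\|=\|\varphi\|$, and the last claim holds. Finally, $\sum_jA^jBB^*A^{*j}=I$ by telescoping, so $\|\Delta X\|=\|\Delta\|_F$. ∎

**Proof of Lemma 2.2.** An extension is whitened if and only if the row $(a,\alpha,b)$ has unit norm and is orthogonal to the rows of $(A,0,B)$. Writing $\alpha=\bar\lambda$, this means $(a,b)=\sqrt{1-|\lambda|^2}\,v^*(E,D)$ for a unit vector $v$. This gives the stated recursion, and the new unit has transfer function $k_\lambda v^*\Theta$.

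The extension changes neither $g_w$ nor the old states, so the old columns of $\nabla_CF$ are unchanged. By Lemma A.1 and (5), the derivative of $F$ along a read-out $c$ for the new unit is
$$\operatorname{Re}\langle\nabla\ell(g_w),c\,k_\lambda v^*\Theta\rangle=\sqrt{1-|\lambda|^2}\operatorname{Re}\,c^*\Psi(\lambda)v.$$
This identifies the new column, whose largest norm over $v$ is $S(\lambda)$.

If $\Psi$ is a polynomial, then $S(\lambda)\to0$ as $|\lambda|\to1$. Polynomials are dense in $\mathcal H$, so the bound after (5) extends this to every $\Psi$. Hence the supremum is attained. ∎

### A.1 Convergence for Convex Losses: Proofs

**Proof of Lemma 2.3.** Let $Z=\sum_jA_h^jB_hB^*A^{*j}$, which solves $Z=A_hZA^*+B_hB^*$, and let $\tilde B=A_hZE^*+B_hD^*$. These equations say that $[Z\ \ \tilde B]=[A_hZ\ \ B_h]\,U^*$. Combining this with (6),
$$ZX+\tilde B\Theta=[A_hZ\ \ B_h]\begin{bmatrix}zX\\I\end{bmatrix}=zA_hZX+B_h.$$
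That is, $B_h=(I-zA_h)ZX+\tilde B\Theta$. Multiplying by $C_h(I-zA_h)^{-1}$ gives the decomposition. Since $g_w=CX$, the norm identity follows from Lemma A.1. ∎

**Proof of Lemma 2.4.** Let $M$ denote the supremum and assume $h\ne0$. In this proof, $(A,B,C)$ is a minimal realization of $h$, so its width is at most $r$. Let $\sigma$ be area measure on the disc, normalized to have mass one. Monomials are orthogonal under any radial measure, and $\int|z|^{2j}d\sigma=1/(j+1)$. Since $C(I-zA)^{-2}B=\sum_j(j+1)h_jz^j$,
$$\langle\Psi,h\rangle=\int\operatorname{tr}\Big(\Psi(z)\big[C(I-zA)^{-2}B\big]^*\Big)\,d\sigma(z).$$
We apply $|\operatorname{tr}(\Psi(Y_1Y_2)^*)|\le\|\Psi\|_{\rm op}\|Y_1\|_F\|Y_2\|_F$ and then Cauchy–Schwarz to obtain
$$|\langle\Psi,h\rangle|\le M\int\|C(I-zA)^{-1}\|_F\,\|(I-zA)^{-1}B\|_F\,\frac{d\sigma(z)}{\sqrt{1-|z|^2}}\le M\sqrt{\operatorname{tr}W_o\,\operatorname{tr}W_c},$$
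where
$$W_o=\sum_j\gamma_jA^{*j}C^*CA^j,\qquad W_c=\sum_j\gamma_jA^jBB^*A^{*j},\qquad\gamma_j=\int_0^1\frac{t^j\,dt}{\sqrt{1-t}}.$$

Both matrices are positive definite by minimality. A change of basis $T$ sends them to $T^{-*}W_oT^{-1}$ and $TW_cT^*$, so we may choose the realization to have $W_o=W_c$. Then
$$\operatorname{tr}W_o\,\operatorname{tr}W_c=(\operatorname{tr}W_c)^2\le r\operatorname{tr}(W_oW_c)=r\sum_{i,j\ge0}\gamma_i\gamma_j\|h_{i+j}\|_F^2.$$

It remains to bound the weights. We have
$$\gamma_j\le\int_0^1t^{j-1/2}(1-t)^{-1/2}dt=\pi\binom{2j}j4^{-j}.$$
The numbers $\binom{2j}j4^{-j}$ are the coefficients of $(1-t)^{-1/2}$, whose square has all coefficients equal to one. Thus, $\sum_{i+j=n}\gamma_i\gamma_j\le\pi^2$ for every $n$, and the double sum is at most $\pi^2\|h\|^2$. ∎

**Proof of Proposition 2.5.** Let $\Delta=C_hZ-C$, so that $h-g_w=\Delta X+\tilde h\Theta$ by Lemma 2.3. The chain rule gives $\operatorname{Re}\langle\nabla\ell(g_w),\Delta X\rangle=\operatorname{Re}\operatorname{tr}(\nabla_CF(w)\Delta^*)$. Using Lemmas A.1 and 2.4 for the other term,
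$$\operatorname{Re}\langle\nabla\ell(g_w),g_w-h\rangle\le\|\nabla_CF(w)\|_F\|\Delta\|_F+\pi\sqrt r\,M\|\tilde h\|.$$
Cauchy–Schwarz and the norm identity in Lemma 2.3 give the first inequality. Lemma 2.2 gives the second.

For the last claim, take the empty network with $h=f=z^{r-1}$ and $\ell(g)=\frac12\|g-f\|^2$. The left side and $\|g_w-h\|$ both equal one, while $\|\nabla_CF(w^+)\|_F^2=\max_{0\le t<1}(1-t)t^{r-1}\le1/r$. ∎

**Proof of Theorem 2.6.** Steps outside $\mathcal T$ satisfy $\delta_{k+1}\le\delta_k$. For $k\in\mathcal T$, let $G_k=\|\nabla_CF(w_k^+)\|_F$. Since $w_k^+$ is whitened, Lemma A.1 shows that the map from its read-out to its transfer function is an isometry. Thus, $F$ is $L$-smooth in the read-out and
$$\delta_{k+1}\le\delta_k-G_k^2/(2L). \tag{7}$$

For the first bound we may assume $\delta_K>0$, so that every $\delta_k$ is positive. Convexity and Proposition 2.5 give $\delta_k\le\pi\sqrt r\,RG_k$. Substituting this into (7) and dividing by $\delta_k\delta_{k+1}$,
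$$\frac1{\delta_{k+1}}\ge\frac1{\delta_k}+\frac1{2\pi^2rLR^2}\qquad\text{for }k\in\mathcal T.$$
Summing over all iterations proves the claim.

Now suppose $\ell$ is strongly convex and let $t=\|g_{w_k}-h\|$. Proposition 2.5 gives
$$\delta_k\le\pi\sqrt r\,G_kt-\frac\mu2t^2\le\frac{\pi^2r}{2\mu}G_k^2. \tag{8}$$
Together with (7), this shows $\delta_{k+1}\le(1-1/(\pi^2\kappa r))\delta_k$ for $k\in\mathcal T$, whatever the sign of $\delta_k$. Iterating proves (3). ∎

**Proof of Corollary 2.7.** Let $d\nu=\Gamma(s)^{-1}\log(1/t)^{s-1}(1-t^2)^{-1/2}dt$ on $(0,1)$. This measure is finite because $s>1/2$, and comparing coefficients gives $f=\int k_t\,d\nu(t)$.

Let $b$ have zeros $\alpha_i=1-2^{-i}$ for $0\le i<n$, each with multiplicity $n$. If $\alpha_i\le t\le1-2^{-i-1}$, then $(t-\alpha_i)/(1-\alpha_it)\le1/2$. Hence $|b|\le2^{-n}$ on $[0,1-2^{-n}]$. Projecting $f$ onto $\mathcal K_b\subseteq\mathcal R_{n^2}$,
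$$\operatorname{dist}(f,\mathcal R_{n^2})\le\int|b(t)|\,d\nu(t)=O_s\big(2^{-n}+2^{-n(s-1/2)}\big).$$
Some system of order $r=O_s(\log^2(1/\delta))$ therefore has loss at most $\delta/2$. Applying (3) with $\kappa=1$ completes the proof. ∎

### A.2 Convergence at Bounded Width: Proofs

For a system $\Phi$, let $H_\Phi=[\Phi_{i+j}]_{i,j\ge0}$ be its block Hankel operator on square-summable sequences, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. We use the following classical theorem, which defines step 3 of Algorithm 2.

**Theorem A.2** (Adamjan et al., 1971; Kung and Lin, 1981; Glover, 1984). *For every stable matrix-valued system $\Phi$ of finite order and every $k$, there is a stable system $\hat\Phi$ of order at most $k$ with $\|H_\Phi-H_{\hat\Phi}\|_{\rm op}=\sigma_{k+1}(H_\Phi)$. It can be chosen real if $\Phi$ is real, and is given by explicit state-space formulas.*

**Proof of Theorem 2.8.** Let $\mathcal Ox=(CA^jx)_{j\ge0}$. This map is an isometry because $A^*A+C^*C=I$ and $A$ is stable. The matrix $\mathcal OB$ lists the coefficients of $g$. Any feasible $P$ satisfies $P\succeq A^{*j}PA^j\to0$, so it is positive semidefinite.

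*The relaxation.* Fix $h=C_h(I-zA_h)^{-1}B_h\in\mathcal R_r$. Let $V$ be the space of sequences $(C_hA_h^jx)_{j\ge0}$ and let $\Pi_V$ be the orthogonal projection onto it. Define $P=I-\mathcal O^*\Pi_V\mathcal O$, so that
$$x^*Px=\operatorname{dist}(\mathcal Ox,V)^2.$$
We have $P\preceq I$, and $\operatorname{tr}P\ge n-r$ because $\dim V\le r$. Deleting the first entry of a sequence is a contraction which maps $V$ into itself and $\mathcal Ox$ to $\mathcal OAx$. Hence $\operatorname{dist}(\mathcal OAx,V)\le\operatorname{dist}(\mathcal Ox,V)$, which is $A^*PA\preceq P$.

Each column of $h$ has its coefficient sequence in $V$, so $\operatorname{tr}(B^*PB)\le\|g-h\|^2$. Taking the infimum over $h$ proves the first claim.

*The rounding.* We may assume $n>k$. Let $P\succ0$ be the matrix from step 1. The constraint $A^*PA\preceq P$ says that $P^{1/2}AP^{-1/2}$ is a contraction. So is its adjoint, which gives $AP^{-1}A^*\preceq P^{-1}$. Thus, $B_P$ is well defined.

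Let $\Phi$ be the system $(A,B_P,C)$ and let $\mathcal C=[B_P\ \ AB_P\ \ A^2B_P\ \cdots]$. Then $H_\Phi=\mathcal O\mathcal C$, and $\mathcal C\mathcal C^*=P^{-1}$ by telescoping. Since $\mathcal O$ is an isometry, the non-zero squared singular values of $H_\Phi$ are the eigenvalues of $P^{-1}$. The matrix $I-P$ is positive semidefinite with trace at most $r$, so its $(k+1)$-th largest eigenvalue is at most $r/(k+1)$. Therefore,
$$\sigma_{k+1}(H_\Phi)^2\le\Big(1-\frac r{k+1}\Big)^{-1}=\frac{k+1}{k+1-r}=:\beta.$$

Let $\hat\Phi=(\hat A,\hat B,\hat C)$ be given by Theorem A.2 and let $\hat{\mathcal O}x=(\hat C\hat A^jx)_{j\ge0}$. Let $\Pi^\perp$ project onto the orthogonal complement of the range of $\hat{\mathcal O}$. This range contains that of $H_{\hat\Phi}$, so
$$\|\Pi^\perp\mathcal OP^{-1/2}\|_{\rm op}=\|\Pi^\perp\mathcal O\mathcal C\|_{\rm op}=\|\Pi^\perp(H_\Phi-H_{\hat\Phi})\|_{\rm op}\le\sqrt\beta.$$
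The first equality uses $\mathcal C\mathcal C^*=P^{-1}$. The least-squares fit in step 4 now satisfies
$$\|g-\hat g\|^2=\min_{B'}\|\mathcal OB-\hat{\mathcal O}B'\|_F^2=\|\Pi^\perp\mathcal OP^{-1/2}\,P^{1/2}B\|_F^2\le\beta\operatorname{tr}(B^*PB).$$
By the first part, $\operatorname{tr}(B^*PB)\le\operatorname{dist}(g,\mathcal R_r)^2+\delta$. Every step is also valid over $\mathbb R$. ∎

**Proof of Theorem 2.9.** The count is immediate. Since $N_1\le N_2$, the width is at most $2r-1+N_2$, which gives the stated bound.

We repeatedly use
$$\tfrac\mu2\|g-f\|^2\le\mathcal E(g)\le\tfrac L2\|g-f\|^2.$$
Set $d=\sqrt{2\mathcal E_r/\mu}$, so that $\operatorname{dist}(f,\mathcal R_r)\le d$, and set $\iota=\sqrt{\delta/(375Lr)}$. By (3), running $N$ teleportation steps from $g$ produces $g'$ with
$$\mathcal E(g')\le\mathcal E_r+e^{-N/(\pi^2\kappa r)}\mathcal E(g). \tag{9}$$
The compression tolerance is $\iota^2/(r+1)$, and the ratio $\beta$ in Theorem 2.8 is at most $r+1$. By the triangle inequality, compressing $g'$ produces $g''$ with
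$$\|g''-f\|\le\|g'-f\|+\sqrt\beta\,\big(\|g'-f\|+d\big)+\iota. \tag{10}$$

Let $e_j$ be the distance to $f$ after $j$ rounds. With $N=N_1$, (9) gives $\|g'-f\|^2\le d^2+e_j^2/25$. Then (10) with $\beta=2$ yields
$$e_{j+1}\le(1+\sqrt2)(d+e_j/5)+\sqrt2\,d+\iota\le e_j/2+4d+\iota.$$
Since $e_0^2\le2\mathcal E(0)/\mu$, our choice of $J$ ensures $2^{-J}e_0\le\iota$. Hence $e_J\le8d+3\iota$.

Applying (9) with $N=N_2$,
$$\mathcal E(g^\circ)\le\mathcal E_r+\frac\epsilon{128\kappa}\cdot\frac L2\,(128d^2+18\iota^2)\le(1+\epsilon)\mathcal E_r+\frac\mu2\iota^2.$$
This proves the first bound and shows that $\|g^\circ-f\|\le\sqrt{1+\epsilon}\,d+\iota$. Using (10) with $\beta=r+1$,
$$\|\hat g-f\|\le\big(1+2\sqrt{r+1}\big)\big(\sqrt{1+\epsilon}\,d+\iota\big).$$
Finally, $(1+2\sqrt{r+1})^2\le(9+4\sqrt2)r\le14.7r$ and $(a+b)^2\le1.02a^2+51b^2$. Therefore,
$$\mathcal E(\hat g)\le\tfrac L2\|\hat g-f\|^2\le15(1+\epsilon)\kappa r\,\mathcal E_r+375Lr\iota^2,$$
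and the last term equals $\delta$. ∎

## B COMPUTING THE TELEPORTATION STEP: PROOFS

In this section $\nabla\ell(g_w)=CX-f$, so Lemma A.1 gives
$$\Psi=-P_+(f\Theta^*). \tag{11}$$

**Proof of Lemma 3.1.** The ring sizes are bounded by a geometric sequence whose last term is $O(\tau)$, so the grid has $O(\tau)$ points.

Suppose $1-|\lambda|^2\ge1/\tau$ and choose $i$ with $\theta_{i+1}<1-|\lambda|\le\theta_i$. Then $\theta_i\ge1/(2\tau)$, so ring $i$ belongs to the grid. Some point $\lambda'$ on it differs from $\lambda$ by at most $\theta_i/8$ in radius and at most $\theta_i/8$ in angle. Thus $|\lambda-\lambda'|\le\theta_i/4$, while $|1-\bar\lambda'\lambda|\ge1-|\lambda'|=\theta_i$. This proves the covering claim.

For the second claim, assume $M>0$ and choose unit vectors $c,v$ with $|c^*\Psi(\lambda_0)v|=\|\Psi(\lambda_0)\|_{\rm op}$. Define the analytic function
$$\varphi(\zeta)=\frac{\sqrt{1-|\lambda_0|^2}}{M\,(1+\bar\lambda_0\zeta)}\;c^*\Psi(\phi_{\lambda_0}(\zeta))\,v,$$
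which has $|\varphi(0)|=1$. The identity $1-|\phi_{\lambda_0}(\zeta)|^2=(1-|\lambda_0|^2)(1-|\zeta|^2)/|1+\bar\lambda_0\zeta|^2$ shows that
$$\sqrt{1-|\zeta|^2}\,|\varphi(\zeta)|\le S(\phi_{\lambda_0}(\zeta))/M\le1.$$
Hence $\psi(\omega)=\varphi(\omega/\sqrt2)/\sqrt2$ is bounded by one on the disc, with $|\psi(0)|=1/\sqrt2$. The Schwarz–Pick lemma gives
$$|\psi(\omega)|\ge\frac{|\psi(0)|-|\omega|}{1-|\psi(0)||\omega|}.$$
For $|\zeta|\le1/4$, this yields $|\varphi(\zeta)|\ge2/3$. Every $\lambda$ with $\varrho(\lambda,\lambda_0)\le1/4$ equals $\phi_{\lambda_0}(\zeta)$ for such a $\zeta$, and so $S(\lambda)^2\ge\frac{15}{16}\cdot\frac49M^2\ge\frac25M^2$. ∎

**Proof of Proposition 3.2.** Apply Lemma 2.3 with $h=f$. By (11) and Lemma A.1, $\Psi=-\tilde f$ has a realization with the same state matrix as $f$. Its entries therefore lie in $\mathcal K_b$, where $b$ has zeros $\alpha_1,\dots,\alpha_n$. Pairing each entry with the component of $k_\lambda$ in $\mathcal K_b$ and summing over entries,
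$$S(\lambda)^2\le(1-|b(\lambda)|^2)\,\|\Psi\|^2.$$
Lemma 2.4 with $h=\Psi$ gives $\|\Psi\|^2\le\pi^2nM^2$. Assume $M>0$ and let $\lambda_0$ maximize $S$. Then
$$\frac1{\pi^2n}\le1-\prod_i\varrho(\lambda_0,\alpha_i)^2\le\sum_i\big(1-\varrho(\lambda_0,\alpha_i)^2\big).$$
Thus, for some $i$, the point $\zeta=\phi_{\alpha_i}^{-1}(\lambda_0)$ satisfies $1-|\zeta|^2\ge1/(\pi^2n^2)$. By Lemma 3.1, a point of $\mathcal G_{\pi^2n^2}$ lies within $\varrho$-distance $1/4$ of $\zeta$. Its image under $\phi_{\alpha_i}$ lies within $1/4$ of $\lambda_0$, and the second part of Lemma 3.1 completes the proof. ∎

**Proof of Corollary 3.3.** Let $d=\operatorname{dist}(f,\mathcal R_r)$. Algorithm 2 with $k=2r-1$ and tolerance $\delta/2$ gives a system with squared error at most $2d^2+\delta$.

By Lemma 2.2 and Proposition 3.2, searching over $\mathcal G$ attains at least $2/5$ of the optimal squared gradient norm in (2). Equations (7) and (8) then show that each step multiplies $\|f-g\|^2-d^2$, while it is positive, by at most $1-2/(5\pi^2r)\le1-1/(25r)$. No step increases it. After the stated number of steps, it is at most $\epsilon(d^2+\delta)$. Each step adds one state, which gives the bound on the order. ∎

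**Proof of Proposition 3.4.** Let $f^0$ keep the first $\tau$ coefficients of $f$, and define $\Psi^0,S^0,M^0$ from $f^0$ using (11). Then $\|\Psi-\Psi^0\|\le\xi$, so $|S-S^0|\le\xi$ on the disc.

The function $\Psi^0$ is a polynomial of degree less than $\tau$. By the maximum principle applied to $z^{\tau-1}\Psi^0(1/z)$, the quantity $\rho^{-(\tau-1)}\max_{|z|=\rho}\|\Psi^0(z)\|_{\rm op}$ is non-increasing in $\rho$. So is $(1-\rho^2)\rho^{2(\tau-1)}$ once $\rho^2\ge1-1/\tau$. Hence $S^0$ has a maximizer with $1-|\lambda|^2\ge1/\tau$, and Lemma 3.1 gives $\max_{\mathcal G_\tau}S^0\ge\sqrt{2/5}\,M^0$.

Let $\hat M$ be the true norm of the new gradient column at the selected pair $(\lambda,v)$. Maximizing the estimates loses at most $2\xi$, so
$$\hat M\ge\max_{\mathcal G_\tau}S-2\xi\ge\sqrt{2/5}\,(M-\xi)-3\xi.$$
Rearranging and using $(a+b)^2\le2a^2+2b^2$ gives $M^2\le5\hat M^2+66\xi^2$.

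Let $G^2=\|\nabla_CF(w_k)\|_F^2+\hat M^2$ be the true squared gradient norm after teleporting, where $w_k$ has been whitened. Arguing as in (8) from the first inequality of Proposition 2.5,
$$\delta_k\le\tfrac12\big(\|\nabla_CF(w_k)\|_F^2+\pi^2rM^2\big)\le\tfrac{\pi^2r}2\big(5G^2+66\xi^2\big).$$
The loss is a quadratic in the read-out with identity Hessian. A unit step with gradient error at most $\xi$ therefore gives
$$\delta_{k+1}\le\delta_k-\tfrac12G^2+\tfrac12\xi^2\le\Big(1-\frac1{5\pi^2r}\Big)\delta_k+7.1\,\xi^2.$$
Unrolling this recursion completes the proof. ∎
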